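# A Short Proof of the Approximation Theorem for Contractive Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scarselli, Gori, Tsoi, Hagenbuchner and Monfardini proved that graph neural networks (GNNs) approximate in probability every measurable function that preserves the unfolding equivalence, even if each state is one real number and the transition is a contraction with a prescribed constant. Their argument codes trees by real numbers and then extends the code to a differentiable contraction. We give a proof that needs neither step. Among the small transition functions that are locally constant at a fixed point, we take one for which that point has the most distinct entries. A single perturbation shows that it separates all non-equivalent nodes of a finite graph. Rounding the labels completes the proof, for positional and non-positional graphs at once.

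**Keywords**

Graph Neural Networks, Universal Approximation, Contraction Maps, Unfolding Equivalence.

## I. Introduction

Molecules, images and collections of linked documents can all be described by labelled graphs, and many learning tasks ask for a value at each node. The graph neural network of [2] produces such values in two stages. The nodes first exchange information until their states reach the fixed point of a contraction map. Each node then computes an output from its own state and label.

The capabilities of this model were determined in [1]. A GNN cannot distinguish nodes that have the same unfolding tree, and every measurable function that respects this restriction can be approximated in probability. The proof takes seven lemmas. Two of them reduce the problem to finitely many graphs. The other five bound the depth of the relevant trees, code those trees by values of polynomials, estimate the distances between codes, and extend the resulting transition from a finite set to a smooth contraction. The extension alone requires interpolation, triangulation, convolution and a final correction.

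Later work has mostly dealt with networks that run for finitely many rounds. Their separating power is that of colour refinement [3], [4], also when one update is reused in every round [5]. One-dimensional states suffice [6], and a particularly short proof of this is given in [7]. Continuous targets are treated in [8] through the Stone–Weierstrass theorem. The results closest to [1] are those of [9], [10], which adapt its approach to measurable targets for layered networks. Recurrent networks with a prescribed initial state are characterized in [11]. These results do not require the update to be a contraction, which is the main source of difficulty in [1]. We know of no proof of the contractive theorem other than the original one.

In this paper, the five coding lemmas are replaced by one short extremal argument. A contraction has only one fixed point, so it is enough to exhibit a suitable one, and there is no need to follow the iteration that leads to it. We therefore use no coding of trees or multisets, no bound on the number of rounds, and no Lipschitz extension.

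Three ideas come from earlier work. The reduction to finitely many graphs by rounding is that of [1]. Splitting nodes by counting neighbors of a given type is the basic step of colour refinement (see [5]). Finally, our argument is akin to the rigid equilibrium theorem of Golubitsky, Stewart and Török [12] for coupled cell networks: if the equalities among the coordinates of a hyperbolic equilibrium survive all small admissible perturbations, then cells with equal states have matching inputs. We do not use that theorem. Our contribution is to combine an extremal choice with local constancy, which allows the perturbed fixed point to be written down exactly.

Section II recalls the model, and Section III states the results. Section IV illustrates the argument on a small graph. The proofs are in Section V, and Section VI concludes.

## II. Graph neural networks

### A. Notation

A graph $\boldsymbol G=(\boldsymbol N,\boldsymbol E)$ is finite and undirected, and $\mathrm{ne}[n]$ is the set of neighbors of a node $n$. Nodes and edges carry labels $\boldsymbol l_n\in\mathbb R^{l_N}$ and $\boldsymbol l_{(n,u)}\in\mathbb R^{l_E}$. In a *positional* graph, each node $n$ also has an injective map $\nu_n:\mathrm{ne}[n]\to\{1,\dots,|\boldsymbol N|\}$ giving the positions of its neighbors. The *degree* of a graph is $\max_n|\mathrm{ne}[n]|$.

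A *pattern* is a pair $p=(\boldsymbol G,n)$ with $n\in\boldsymbol N$. Its *structure* is what remains when the labels are erased. There are countably many structures, and the patterns with a given structure form a Euclidean space whose coordinates are the label entries. Let $\Omega$ be the topological disjoint union of these spaces. A *domain* is a Borel set $\mathcal D\subseteq\Omega$. Probability measures are Borel measures, and they may be completed. "Smooth" means infinitely differentiable.

### B. The model

A GNN assigns to each node a state $x_n\in\mathbb R^s$ and an output $\boldsymbol o_n\in\mathbb R^m$ through the equations

$$
x_n=f(\boldsymbol l_n,\boldsymbol l_{\mathrm{co}[n]},\boldsymbol x_{\mathrm{ne}[n]},\boldsymbol l_{\mathrm{ne}[n]}),\qquad \boldsymbol o_n=g(x_n,\boldsymbol l_n). \tag{1}
$$

The last three arguments of $f$ list the labels of the edges at $n$, the states of the neighbors and the labels of the neighbors. Throughout the paper, $s=1$. As in the proofs of [1], the transition will have the special form

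$$
x_n=\sum_{u\in\mathrm{ne}[n]}h(\boldsymbol a_{nu},x_u). \tag{2}
$$

Here $\boldsymbol a_{nu}=(\boldsymbol l_n,\boldsymbol l_{(n,u)},\boldsymbol l_u)$ for non-positional graphs, and $\boldsymbol a_{nu}=(\boldsymbol l_n,\boldsymbol l_{(n,u)},\boldsymbol l_u,\nu_n(u))$ for positional ones.

On a given graph, the right-hand sides of the state equations define the *global transition function* $F:\mathbb R^{\boldsymbol N}\to\mathbb R^{\boldsymbol N}$. It is a *contraction with constant* $\mu<1$ if $\|F(\boldsymbol x)-F(\boldsymbol y)\|_\infty\le\mu\|\boldsymbol x-\boldsymbol y\|_\infty$ for all $\boldsymbol x,\boldsymbol y$. Other norms are covered by Remark 1 in Section V. By Banach's theorem, a contraction has exactly one fixed point, the *stable state*, to which its iterates converge. The GNN implements the function $\varphi(\boldsymbol G,n)=\boldsymbol o_n$, evaluated at the stable state.

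## III. Computational capabilities of GNNs

We first describe the target functions.

**Definition 1:** UNFOLDING EQUIVALENCE

The tree $\boldsymbol T_n^1$ is a single node labelled $\boldsymbol l_n$. The tree $\boldsymbol T_n^{d+1}$ has a root labelled $\boldsymbol l_n$ and one subtree $\boldsymbol T_u^d$ for each $u\in\mathrm{ne}[n]$. That subtree is attached by an edge labelled $\boldsymbol l_{(n,u)}$, at position $\nu_n(u)$ if the graph is positional. Two nodes $n,v$ are *unfolding equivalent*, written $n\sim v$, if $\boldsymbol T_n^d=\boldsymbol T_v^d$ up to isomorphism for every $d$. The same notation is used for the corresponding patterns. A function $\tau$ on $\mathcal D$ *preserves the unfolding equivalence* if $p\sim q$ implies $\tau(p)=\tau(q)$. ■

The two nodes may belong to different graphs. Thus the condition says that $\tau$ depends only on the unfolding tree, as in [1, Theorem 1].

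From now on, we fix a domain $\mathcal D$, a probability measure $P$ on $\mathcal D$, a measurable function $\tau:\mathcal D\to\mathbb R^m$ preserving the unfolding equivalence, a norm $\|\cdot\|$ on $\mathbb R^m$, and reals $\varepsilon>0$ and $\lambda,\mu\in(0,1)$. All of them are arbitrary. The main result is the following [1, Theorem 2].

**Theorem 1:** POSITIONAL GRAPHS

Suppose that the graphs of $\mathcal D$ are positional. There is a GNN with smooth $f,g$ and state dimension $s=1$ such that, on every positional graph, $F$ is a contraction with constant $\mu$ and the stable state has entries in $[-1,1]$, and such that

$$
P\big(\|\tau(\boldsymbol G,n)-\varphi(\boldsymbol G,n)\|\ge\varepsilon\big)\le1-\lambda .
$$

■

The same proof gives the non-positional counterpart [1, Theorem 3].

**Theorem 2:** NON-POSITIONAL GRAPHS

Suppose that the graphs of $\mathcal D$ are non-positional. For every sufficiently large integer $\Delta$, there is a GNN of the form (2) with smooth $h,g$ and $s=1$ such that, on every graph of degree at most $\Delta$, $F$ is a contraction with constant $\mu$ and the stable state has entries in $[-1,1]$, and such that

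$$
P\big(\boldsymbol G\text{ has degree at most }\Delta\text{ and }\|\tau(\boldsymbol G,n)-\varphi(\boldsymbol G,n)\|<\varepsilon\big)\ge\lambda .
$$

In particular, if the degrees in $\mathcal D$ are bounded, contraction and boundedness hold on all of $\mathcal D$. ■

No degree bound appears in the statement of [1, Theorem 3], but one is used in its proof, through the contraction estimate of [1, Lemma 5]. The next result shows that the theorem has to be read in this way.

**Proposition 1:** NECESSITY OF THE DEGREE BOUND

Let $\mathcal D$ consist of all non-positional patterns whose labels are zero. If a GNN of the form (2) with $s=1$ is a contraction in some norm on each graph of $\mathcal D$, then $\varphi(\boldsymbol G,n)$ depends only on $|\mathrm{ne}[n]|$. Such GNNs cannot approximate in probability all the functions that preserve the unfolding equivalence. ■

The obstruction belongs to the form (2). In the general form (1), we may let $f$ be the sum from Theorem 2 at nodes with at most $\Delta$ neighbors, and $0$ at the others. The proof below then gives contraction and boundedness on all non-positional graphs.

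Finally, as in [1], the smooth functions can be replaced by feedforward networks.

**Corollary 1:** IMPLEMENTATION BY FEEDFORWARD NETWORKS

Let $\mathcal Q$ be a class of networks that can uniformly approximate, together with its first derivatives, any compactly supported $C^1$ map between Euclidean spaces. Then the conclusion of Theorem 2 holds with $h,g\in\mathcal Q$, for positional as well as non-positional graphs. ■

## IV. An example

Consider a non-positional path with five nodes and equal labels, so that $h$ depends only on the state. For $h=0$, the fixed point is $\boldsymbol 0$. Add to $h$ a smooth bump of small height $t$, whose flat top covers a fixed interval around $0$. Each neighbor now contributes exactly $t$, so the new fixed point is

$$(t,\ 2t,\ 2t,\ 2t,\ t).$$

Next, add a second bump of much smaller height $t'$, which is flat around $t$ and zero around $2t$. Each neighbor in state $t$ contributes an extra $t'$, and the fixed point becomes

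$$(t,\ 2t+t',\ 2t,\ 2t+t',\ t).$$

The change does not propagate any further, because $h(2t+t')=h(2t)$. The three unfolding classes now have three different states. Moreover, the slope of $h$ is as small as we wish, since each height is chosen after the shape of its bump. Lemma 2 below is this observation for an arbitrary graph.

## V. Proofs

Besides Banach's theorem, we use two textbook facts.

- *Bump functions.* If $C$ is a compact subset of an open set $U$ in a Euclidean space, there is a smooth function with values in $[0,1]$ and compact support in $U$ that equals $1$ near $C$.
- *Lusin's theorem* [13, 2.3.5]. If $P$ is a finite Borel measure on a locally compact separable metrizable space, $\tau$ is a measurable $\mathbb R^m$-valued function on a measurable set $A$, and $\lambda<P(A)$, then there is a compact $K\subseteq A$ such that $P(K)>\lambda$ and $\tau|_K$ is continuous.

### A. Proof of Theorems 1 and 2

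#### A.1 Rounding the labels

Given $\theta:\mathbb R\to\mathbb R$, we write $\theta p$, $\theta\boldsymbol G$, $\theta\boldsymbol a$ and $\theta\boldsymbol l$ for the result of applying $\theta$ to every label entry. Positions are left unchanged. Rounding can make non-equivalent patterns equivalent, so we have to ensure that their targets are close whenever this happens.

**Lemma 1:** There are a compact set $K\subseteq\mathcal D$ with $P(K)>\lambda$ and a smooth $\theta:\mathbb R\to\mathbb R$, equal to the identity outside a bounded interval, such that $\{\theta p:p\in K\}$ is finite and

$$
\theta p\sim\theta q\ \Longrightarrow\ \|\tau(p)-\tau(q)\|<\varepsilon\qquad\text{for all }p,q\in K. \tag{3}
$$

*Proof:* Only countably many reals occur as a label entry with positive probability. Choose a countable dense set $S\subset\mathbb R$ that avoids them. Then almost every pattern has no entry in $S$. By Lusin's theorem, there is a compact set $K\subseteq\mathcal D$ of such patterns with $P(K)>\lambda$ and $\tau|_K$ continuous. Being compact, $K$ involves finitely many structures, and its label entries form a compact set $C$ disjoint from $S$.

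The relation $\sim$ is closed in $\Omega\times\Omega$. Indeed, for two fixed structures, $\boldsymbol T_n^d=\boldsymbol T_v^d$ says that one of the finitely many isomorphisms between the unlabelled trees preserves the labels. This is a closed condition, and we intersect over $d$. The compact set

$$B=\{(p,q)\in K\times K:\ \|\tau(p)-\tau(q)\|\ge\varepsilon\}$$

contains no equivalent pair. Hence there is $\delta>0$ such that no pair in $B$ becomes equivalent when its label entries are moved by less than $\delta$.

Choose $\sigma_0<\dots<\sigma_J$ in $S$, with gaps smaller than $\delta$ and with $C\subset(\sigma_0,\sigma_J)$. Each set $C\cap(\sigma_{j-1},\sigma_j)$ is compact, because the endpoints are not in $C$. Let $\beta_j$ be a bump function that equals $1$ on this set and is supported in $(\sigma_{j-1},\sigma_j)$, and put

$$\theta(\xi)=\xi+\sum_{j=1}^J\beta_j(\xi)(\sigma_j-\xi).$$

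On $C$, the map $\theta$ rounds up to the next $\sigma_j$. Thus there are finitely many patterns $\theta p$ with $p\in K$. Each entry moves by less than $\delta$, which gives (3). ■

#### A.2 A fixed point that separates the nodes

**Lemma 2:** For every graph $\boldsymbol G$ and every $c>0$, there are a smooth compactly supported function $h(\boldsymbol a,x)$, with $\sup|h|<c$ and $\sup|\partial h/\partial x|<c$, and a solution $\boldsymbol x$ of (2) on $\boldsymbol G$, such that

$$
(x_n,\boldsymbol l_n)=(x_v,\boldsymbol l_v)\ \Longrightarrow\ n\sim v. \tag{4}
$$

*Proof:* Call a pair $(h,\boldsymbol x)$ *flat* if

1. $h$ is smooth, has compact support and satisfies the two bounds;
2. $\boldsymbol x$ solves (2);
3. $h$ is constant near each point $\boldsymbol z_{nu}=(\boldsymbol a_{nu},x_u)$, for $n\in\boldsymbol N$ and $u\in\mathrm{ne}[n]$.

The pair $(0,\boldsymbol 0)$ is flat, and $\boldsymbol x$ has only $|\boldsymbol N|$ entries. So we may choose a flat pair in which $\boldsymbol x$ has the largest possible number of distinct entries.

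Let $\boldsymbol z$ be any one of the finitely many points $\boldsymbol z_{nu}$. Take a bump function $b$ that equals $1$ near $\boldsymbol z$ and $0$ near each $\boldsymbol z_{nu}\ne\boldsymbol z$, and define the vector $\boldsymbol k$ by

$$k_n=\sum_{u\in\mathrm{ne}[n]}b(\boldsymbol z_{nu})=\big|\{u\in\mathrm{ne}[n]:\boldsymbol z_{nu}=\boldsymbol z\}\big|.$$

For all small $t>0$, the pair $(h+tb,\ \boldsymbol x+t\boldsymbol k)$ is flat. Condition 1 persists because the bounds are strict. Each point $(\boldsymbol a_{nu},x_u+tk_u)$ stays in an open neighborhood of $\boldsymbol z_{nu}$ on which both $h$ and $b$ are constant. This gives condition 3, and also condition 2:

$$
\sum_{u\in\mathrm{ne}[n]}(h+tb)(\boldsymbol a_{nu},x_u+tk_u)=\sum_{u\in\mathrm{ne}[n]}(h+tb)(\boldsymbol z_{nu})=x_n+tk_n .
$$

For small $t$, distinct entries of $\boldsymbol x$ remain distinct in $\boldsymbol x+t\boldsymbol k$. By maximality, equal entries must remain equal. Hence $x_n=x_v$ implies $k_n=k_v$.

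This holds for every choice of $\boldsymbol z$. Therefore, whenever $x_n=x_v$, there is a bijection $u\mapsto u'$ from $\mathrm{ne}[n]$ to $\mathrm{ne}[v]$ with $\boldsymbol z_{nu}=\boldsymbol z_{vu'}$. It preserves edge labels and positions, and it satisfies $(x_u,\boldsymbol l_u)=(x_{u'},\boldsymbol l_{u'})$.

It follows by induction on $d$ that $(x_n,\boldsymbol l_n)=(x_v,\boldsymbol l_v)$ implies $\boldsymbol T_n^d=\boldsymbol T_v^d$. The roots have the same label, and for $d>1$ the bijection pairs subtrees that are equal by the induction hypothesis. ■

#### A.3 Construction of the GNN

Take $K$ and $\theta$ from Lemma 1. Let $\Delta$ be any integer such that all graphs occurring in $K$ have at most $\Delta$ nodes. Their degrees and positions are then at most $\Delta$. Apply Lemma 2, with $c=\mu/\Delta$, to the disjoint union of the finitely many graphs $\theta\boldsymbol G$ with $(\boldsymbol G,n)\in K$. Call the result $(h_0,\boldsymbol x^*)$, and set

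$$h(\boldsymbol a,x)=h_0(\theta\boldsymbol a,x).$$

In the positional case, also multiply $h$ by a bump function of the position that equals $1$ on $[1,\Delta]$ and is supported in $(0,\Delta+1)$. In both cases $h$ is smooth and compactly supported, and $|h|,|\partial h/\partial x|\le c$. Let $f$ be the sum in (2).¹

*Contraction and boundedness.* On a graph of degree at most $\Delta$, each sum has at most $\Delta$ terms. On an arbitrary positional graph, only the terms in positions $1,\dots,\Delta$ can be nonzero. In either case, the bounds on $h$ and the mean value theorem give

$$
\|F(\boldsymbol x)\|_\infty\le\Delta c=\mu,\qquad\|F(\boldsymbol x)-F(\boldsymbol y)\|_\infty\le\mu\|\boldsymbol x-\boldsymbol y\|_\infty . \tag{5}
$$

So the stable state exists and has entries in $[-1,1]$. It is a measurable function of the labels, being the limit of the iterates of $F$ from $\boldsymbol 0$.

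*Approximation.* Let $p=(\boldsymbol G,n)\in K$. Equation (2) for $h$ on $\boldsymbol G$ is the same as equation (2) for $h_0$ on $\theta\boldsymbol G$. By uniqueness, the stable state $\boldsymbol x$ of $\boldsymbol G$ is the restriction of $\boldsymbol x^*$ to $\theta\boldsymbol G$. Hence

$$w(p)=(x_n,\theta\boldsymbol l_n)$$

takes finitely many values on $K$. If $w(p)=w(q)$, then $\theta p\sim\theta q$ by (4), and so $\|\tau(p)-\tau(q)\|<\varepsilon$ by (3).

For each value of $w$, select one pattern $q\in K$ that attains it. A finite combination of bump functions gives a smooth $g_0$ with $g_0(w(q))=\tau(q)$ for all selected $q$. Set $g(x,\boldsymbol l)=g_0(x,\theta\boldsymbol l)$. For every $p\in K$, we then have $\varphi(p)=\tau(q)$, where $q$ is the selected pattern with $w(q)=w(p)$. Thus $\|\tau-\varphi\|<\varepsilon$ on $K$. Since $P(K)>\lambda$, Theorems 1 and 2 are proved. ■

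**Remark 1:** The choice of the maximum norm is not essential. Entry by entry, $|F(\boldsymbol x)-F(\boldsymbol y)|\le cA|\boldsymbol x-\boldsymbol y|$, where $A$ is the adjacency matrix. On graphs of degree at most $\Delta$, the row and column sums of $A$ are at most $\Delta$, so $F$ has contraction constant $\mu$ in every $\ell^p$ norm. Moreover, the construction works with any smaller $c$. By equivalence of norms, the constant $\mu$ can therefore be obtained for arbitrarily prescribed norms on any finite collection of graph structures. ■

¹ In [1], the arguments of a positional $f$ are padded with a null state at unoccupied positions. If that state is chosen so large that $h$ vanishes there, then $f$ is a smooth function of the padded vector, namely the sum of $h$ over the first $\Delta$ positions.

### B. Proof of Proposition 1

Write $h(\xi)$ for $h(\boldsymbol 0,\xi)$, and let $\boldsymbol 1$ be the all-ones vector. On the complete graph with $j+1$ nodes, $F(\xi\boldsymbol 1)=j\,h(\xi)\boldsymbol 1$. Contraction in any norm gives $j|h(\xi)-h(\xi')|\le|\xi-\xi'|$. Since $j$ is arbitrary, $h$ is constant. Hence $x_n$ and $\varphi(\boldsymbol G,n)$ depend only on $|\mathrm{ne}[n]|$.

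Let $\tau(\boldsymbol G,n)$ be $1$ if some neighbor of $n$ has at least two neighbors, and $0$ otherwise. This function preserves the unfolding equivalence. Let $P$ give mass $1/2$ to an end of the two-node path and mass $1/2$ to an end of the three-node path. The outputs on these patterns agree, while the targets are $0$ and $1$. So $P(|\tau-\varphi|\ge1/2)\ge1/2$. ■

### C. Proof of Corollary 1

Carry out the construction with $\varepsilon/2$ in place of $\varepsilon$ and with $c=\mu/(2\Delta)$. Both $h$ and $g$ have compact support. Choose $\hat h,\hat g\in\mathcal Q$ that approximate them, together with their first derivatives, to within $\eta\le c$. Then $|\hat h|,|\partial\hat h/\partial x|\le\mu/\Delta$, so the new GNN satisfies the bounds (5) on graphs of degree at most $\Delta$. On those graphs, the two stable states satisfy

$$\|\boldsymbol x-\hat{\boldsymbol x}\|_\infty\le\mu\|\boldsymbol x-\hat{\boldsymbol x}\|_\infty+\Delta\eta ,$$

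and so they differ by at most $\Delta\eta/(1-\mu)$. Since $g$ is uniformly continuous, the two outputs differ by less than $\varepsilon/2$ on all of $K$ when $\eta$ is small. ■

## VI. Conclusions

The approximation theorem of [1] follows from two elementary lemmas, with scalar and uniformly bounded states, smooth functions, and any prescribed contraction constant. The first lemma rounds the labels. The second finds a separating fixed point by maximizing the number of distinct states. Contraction needs no separate construction, because the perturbations that separate nodes can be arbitrarily small. The proof gives no lower bound on the gaps between distinct states, and hence no estimate of the numerical precision or the network size that an implementation would need.

## References

[1] F. Scarselli, M. Gori, A. C. Tsoi, M. Hagenbuchner, and G. Monfardini, "Computational capabilities of graph neural networks," *IEEE Transactions on Neural Networks*, vol. 20, no. 1, pp. 81–102, 2009.

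[2] F. Scarselli, M. Gori, A. C. Tsoi, M. Hagenbuchner, and G. Monfardini, "The graph neural network model," *IEEE Transactions on Neural Networks*, vol. 20, no. 1, pp. 61–80, 2009.

[3] K. Xu, W. Hu, J. Leskovec, and S. Jegelka, "How powerful are graph neural networks?" in *Proc. ICLR*, 2019.

[4] C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, and M. Grohe, "Weisfeiler and Leman go neural: Higher-order graph neural networks," in *Proc. AAAI*, 2019.

[5] M. Grohe, "The logic of graph neural networks," in *Proc. LICS*, 2021, arXiv:2104.14624.

[6] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," in *Proc. NeurIPS*, 2023, arXiv:2306.06529.

[7] C. Bravo, A. Kozachinskiy, and C. Rojas, "On dimensionality of feature vectors in MPNNs," in *Proc. ICML*, 2024, arXiv:2402.03966.

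[8] W. Azizian and M. Lelarge, "Expressive power of invariant and equivariant graph neural networks," in *Proc. ICLR*, 2021, arXiv:2006.15646.

[9] G. A. D'Inverno, M. Bianchini, M. L. Sampoli, and F. Scarselli, "On the approximation capability of GNNs in node classification/regression tasks," *Soft Computing*, 2024, arXiv:2106.08992.

[10] S. Beddar-Wiesing, G. A. D'Inverno, C. Graziani, V. Lachi, A. Moallemy-Oureh, F. Scarselli, and J. M. Thomas, "Weisfeiler–Lehman goes dynamic: An analysis of the expressive power of graph neural networks for attributed and dynamic graphs," *Neural Networks*, 2024, arXiv:2210.03990.

[11] E. Rosenbluth and M. Grohe, "Repetition makes perfect: Recurrent graph neural networks match message-passing limit," arXiv:2505.00291, 2025.

[12] M. Golubitsky, I. Stewart, and A. Török, "Patterns of synchrony in coupled cell networks with multiple arrows," *SIAM Journal on Applied Dynamical Systems*, vol. 4, no. 1, pp. 78–100, 2005.

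[13] H. Federer, *Geometric Measure Theory*. Springer, 1969.
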